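\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{mech}{Mechanism}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}

\title[Stabilizing signals on digraphs with power-type weights]{Input-to-state stabilizing switching signals on digraphs with power-type weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the design of switching signals that make a discrete-time switched system input-to-state stable (ISS). Lyapunov-like inequalities put a class $\K_\infty$ weight on each admissible transition, and no subsystem needs to be ISS. We call a signal stabilizing if it gives ISS for every family of systems that obeys these inequalities up to some fixed relative margin. For weights that are asymptotic to monomials at zero and at infinity, we give necessary and sufficient graph conditions for the existence of a stabilizing signal, of one that is stabilizing uniformly in the initial time, and of a periodic one. For linear weights all three conditions reduce to the contractive closed walk of Kundu and Chatterjee. For nonlinear weights they are distinct. In the same class of weights, whenever a uniformly stabilizing signal exists, one can be built from two closed walks in a periodic or Sturmian order.
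\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A \emph{switched system} is specified by finitely many subsystems and a rule, the \emph{switching signal}, that says which of them drives the state at each time \cite{Liberzon}. We consider a design question in discrete time. The subsystems have exogenous inputs, possibly none of them is ISS, and only certain transitions between them are permitted. Is there a switching signal, fixed in advance, under which the switched system is ISS?

Kundu and Chatterjee \cite[Theorem 1]{KC16} gave a sufficient condition, building on their work on linear systems \cite{KC14}. They assume that the $i$-th subsystem multiplies a Lyapunov-like function $V_i$ by at most $\lambda_i$, up to an input term, and that $V_j\le\mu_{ij}V_i$. If the product of these constants along a closed walk of the transition digraph is less than one, then repeating that walk gives ISS. The method has since been extended to outputs and dwell time restrictions \cite{K18,K19}, to randomized cycle detection \cite{K21}, and to stability under all admissible signals \cite{K24}. These results keep the linear rates and the linear comparison, need a stable subsystem, and give sufficient conditions only.

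Nonlinear rates and comparison functions appear in dwell time conditions for continuous-time switched and impulsive systems \cite{DM13,ZT19,MH20,LTL22,ABT24}. Converse Lyapunov theorems are available for a given signal \cite{ABT24} and for average dwell time classes \cite{DT24}. These works analyse a prescribed signal or class of signals. To our knowledge, none of them decides from given nonlinear Lyapunov inequalities whether a stabilizing signal exists.

We replace the number $\mu_{ij}\lambda_i$ on an edge by a function of class $\K_\infty$, and obtain the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For arbitrary $\K_\infty$ weights, a \emph{contractive pair} of closed walks generates a signal that gives ISS uniformly in the initial time (Theorem \ref{t:pair}). This contains \cite[Theorem 1]{KC16}.
\item For weights that are asymptotic to monomials at $0$ and at $\infty$, which includes all semialgebraic weights, we determine exactly when the weights guarantee ISS under some signal, uniform ISS under some signal, and ISS under some periodic signal (Theorem \ref{t:main}). Here a guarantee must cover every family that has the given weights up to some relative margin, which may be arbitrarily small. In particular, contractive pairs are necessary as well as sufficient for the uniform guarantee.
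\item The three conditions are distinct. There is a scalar system with two subsystems that is uniformly ISS under an aperiodic signal and ISS under no eventually periodic one (Example \ref{ex:sturm}). No periodic construction stabilizes it, whichever Lyapunov-like functions are chosen.
\end{itemize}
The last point contrasts with switched linear systems under unrestricted transitions, where stabilizability by one signal for all initial states implies stabilizability by a periodic signal \cite{SunGe}.

Several ingredients come from other settings. Composing $\K_\infty$ functions along closed walks is the basis of cyclic small-gain conditions \cite{DRW10}, and separate homogeneous approximations at $0$ and $\infty$ are used in \cite{APA08}. Our barriers are a nonlinear form of the feasible potentials of shortest path theory, and their affine versions are the two-variable inequality systems of \cite{Shostak}. Sturmian sequences \cite{MH40} are known to arise as optimal orders of matrix products \cite{BM02}. The necessity proof uses a version of a lemma of Peres \cite{Peres}.

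We set up the problem in \S\ref{s:prob}, and state and discuss the results in \S\ref{s:main}. Examples follow in \S\ref{s:ex} and concluding remarks in \S\ref{s:concl}. All proofs are collected in \S\ref{s:proofs}.

{\bf Notation}: $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the supremum norm of a vector or a sequence. The classes $\K$, $\K_\infty$ and $\KL$ are the usual ones. For walks, $UW$ means $U$ followed by $W$, and $W^n$ means $n$ repetitions of $W$. For a map $\Gamma$, the $n$-th iterate is $\Gamma^n$.

\section{Problem Statement}
\label{s:prob}

\subsection{The switched system}
Let $\P=\{1,\ldots,N\}$, and let $f_i:\R^d\times\R^m\to\R^d$, $i\in\P$, be a family of maps. The set $E\subset\P\times\P$ lists the admissible transitions, with $(i,i)\in E$ if subsystem $i$ may be used twice in succession. A \emph{switching signal} is a map $\sigma:\N_0\to\P$ with $(\sigma(t),\sigma(t+1))\in E$ for all $t$. It defines the system
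\begin{equation}\label{e:sys}
x(t+1)=f_{\sigma(t)}(x(t),v(t)),\qquad t\in\N_0,
\end{equation}
with state $x$ and input $v$.

\begin{defn}[cf.\ \cite{JW01}]
System \eqref{e:sys} is \emph{uniformly ISS} under $\sigma$ if there are $\beta\in\KL$ and $\chi\in\K$ such that
\[
\norm{x(t)}\le\beta(\norm{x(\tau)},t-\tau)+\chi(\norm{v}_\infty),\qquad t\ge\tau,
\]
for every initial time $\tau\in\N_0$, every $x(\tau)\in\R^d$ and every bounded input. It is \emph{ISS} under $\sigma$ if this holds for $\tau=0$, which is the notion used in \cite{KC16}.
\end{defn}

\begin{assump}\label{a:lyap}
There are continuous functions $V_i:\R^d\to[0,\infty)$, functions $\underline\alpha,\overline\alpha,a_{ij}\in\K_\infty$ and $\gamma\in\K$ such that, for all $\xi\in\R^d$ and $\eta\in\R^m$,
\begin{align}
\underline\alpha(\norm\xi)\le V_i(\xi)&\le\overline\alpha(\norm\xi),&&i\in\P,\label{e:sandwich}\\
V_j(f_i(\xi,\eta))&\le a_{ij}(V_i(\xi))+\gamma(\norm\eta),&&(i,j)\in E.\label{e:lyap}
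\end{align}
In this case we say that the family \emph{admits the weights} $a=(a_e)_{e\in E}$.
\end{assump}

For $\eps\ge0$ put $a^\eps_e=(1+\eps)a_e$. A family that admits $a$ also admits $a^\eps$.

\begin{defn}\label{d:stab}
A signal $\sigma$ is \emph{stabilizing} (resp.\ \emph{uniformly stabilizing}) for $a$ if there is $\eps>0$ such that every family admitting $a^\eps$, in any dimension, is ISS (resp.\ uniformly ISS) under $\sigma$.
\end{defn}

Our problem is to decide whether such signals exist and to construct them. For the necessary and sufficient conditions we assume the following.

\begin{assump}\label{a:power}
Each weight is of \emph{power type}: there are $p_e,P_e>0$ and $c_e,C_e\in\R$ with
\[
\lim_{r\to0}\frac{a_e(r)}{r^{p_e}}=\exp(c_e),\qquad \lim_{r\to\infty}\frac{a_e(r)}{r^{P_e}}=\exp(C_e).
\]
\end{assump}

Every semialgebraic function in $\K_\infty$ is of power type, by its Puiseux expansions. The assumption places no restriction on $a_e$ on compact subsets of $(0,\infty)$.

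\subsection{The underlying weighted digraph}
As in \cite{KC16}, let $G$ be the digraph with vertex set $\P$ and edge set $E$, and identify switching signals with infinite walks on $G$. The weight of a finite walk $W=e_1\cdots e_n$ is
\[
a_W=a_{e_n}\circ\cdots\circ a_{e_1},
\]
and $a_W^\eps$ is the corresponding composition of the $a^\eps_e$. The empty walk has the identity as its weight. Closed walks are nonempty, and a \emph{cycle} is a closed walk with no repeated vertex other than its end point.

A \emph{flow} is a family $(h_s)_{s\in\R}$ in $\K_\infty$, jointly continuous in $s$ and its argument, with $h_{s+s'}=h_s\circ h_{s'}$.

\begin{defn}\label{d:contr}
A closed walk $W$ is \emph{contractive} if, for some $\eps>0$, $a^\eps_W(r)<r$ for all $r>0$. Two closed walks $W_+,W_-$ at a common vertex form a \emph{contractive pair} if there are a flow $h$, numbers $s_-\le0\le s_+$ and $\eps>0$ such that
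\[
a^\eps_{W_+}(r)<h_{s_+}(r)\quad\text{and}\quad a^\eps_{W_-}(r)<h_{s_-}(r)\qquad\text{for all }r>0.
\]
\end{defn}

A contractive closed walk forms a contractive pair with itself, with $s_\pm=0$.

\begin{ex}\label{ex:linear}
The hypotheses of \cite{KC16} are \eqref{e:sandwich}, $V_i(f_i(\xi,\eta))\le\lambda_iV_i(\xi)+\gamma(\norm\eta)$ and $V_j\le\mu_{ij}V_i$. They give \eqref{e:lyap} with $a_{ij}(r)=\mu_{ij}\lambda_ir$ and a multiple of $\gamma$. A closed walk is then contractive exactly when the sum of $\ln(\mu_{ij}\lambda_i)$ along it is negative, which is the definition in \cite{KC16}.
\end{ex}

\begin{mech}\label{m:rot}
Given closed walks $W_\pm$ at a common vertex and numbers $s_-\le0\le s_+$, build an infinite walk block by block, starting with $u_0=0$. If $u_n<0$, append $W_+$ and set $u_{n+1}=u_n+s_+$. Otherwise append $W_-$ and set $u_{n+1}=u_n+s_-$.
\end{mech}

The numbers $u_n$ stay in $[s_-,s_+]$. If $s_-=0$, the mechanism repeats $W_-$. If $s_-<0<s_+$, it codes a rotation of a circle, so the order of the blocks is periodic when $s_+/s_-$ is rational and Sturmian otherwise.

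We now introduce the graph conditions, under Assumption \ref{a:power}. In the variable $y=\ln r$, the weight of a walk becomes the increasing homeomorphism $\varphi_W(y)=\ln a_W(\exp y)$ of $\R$. It satisfies
\begin{equation}\label{e:asym}
\varphi_W(y)=\begin{cases}p_Wy+c_W+o(1),&y\to-\infty,\\ P_Wy+C_W+o(1),&y\to+\infty,\end{cases}
\end{equation}
where the affine maps on the right are the compositions of those of the edges. In particular, $p_W$ and $P_W$ are the products of the exponents along $W$.

A \emph{strong subgraph} of $G$ is a strongly connected subgraph with at least one edge, and a \emph{strong component} is a maximal one. Let $H$ be a strong subgraph.

\begin{defn}
A \emph{barrier} on $H$ for maps $\psi_{ij}:\R\to\R$ is a choice of real numbers $b_i$, one for each vertex of $H$, such that $\psi_{ij}(b_i)\ge b_j$ on every edge $(i,j)$ of $H$. We call $H$ \emph{barrier-free} if the maps $\varphi_{ij}$ have no barrier on $H$. Equivalently, the inequalities $a_{ij}(r_i)\ge r_j$ on the edges of $H$ have no positive solution.
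\end{defn}

A \emph{circulation} on $H$ is a nonnegative function $z$ on its edges with equal inflow and outflow at each vertex. It is \emph{positive} if it vanishes on no edge of $H$. A positive edge function $q$ is \emph{trivial} on $H$ if its product along every closed walk in $H$ is $1$. Equivalently, $q_{ij}=\nu_j/\nu_i$ for positive numbers $\nu_i$, which are unique up to a common factor. Define
\begin{align*}
L_\infty^H(z)&=\begin{cases}\sum z_{ij}\ln P_{ij}&\text{if $P$ is not trivial on $H$},\\ \sum z_{ij}C_{ij}/\nu_j&\text{if $P_{ij}=\nu_j/\nu_i$ on $H$},\end{cases}\\
L_0^H(z)&=\begin{cases}-\sum z_{ij}\ln p_{ij}&\text{if $p$ is not trivial on $H$},\\ \sum z_{ij}c_{ij}/\nu'_j&\text{if $p_{ij}=\nu'_j/\nu'_i$ on $H$}.\end{cases}
\end{align*}
These linear functionals measure the leading order of growth at the two ends, $r\to\infty$ and $r\to0$. We call $H$ \emph{resonant} if $P/p^\kappa$ is trivial on $H$ for some $\kappa>0$, and $H$ contains a cycle with $p_W>1$ and a cycle with $p_W<1$. In that case $L^H_\infty=-\kappa L^H_0$, so a gain at one end is a loss at the other.

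\begin{defn}\label{d:end}
$H$ is \emph{end-contractive} if one of the following holds.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item Some circulation $z$ on $H$ has $L_0^H(z)<0$ and $L^H_\infty(z)<0$.
\item $H$ is resonant, and neither the maps $y\mapsto p_{ij}y+c_{ij}$ nor the maps $y\mapsto P_{ij}y+C_{ij}$ have a barrier on $H$. If $\kappa=1$, so that $P_{ij}=p_{ij}\nu_j/\nu_i$, we also require that for no $\theta\in(0,1)$ is there a barrier on $H$ for the maps
\begin{equation}\label{e:mixed}
y\mapsto p_{ij}y+\theta C_{ij}/\nu_j+(1-\theta)c_{ij}.
\end{equation}
\end{enumerate}
We call $H$ \emph{balanced} if some closed walk $W$ in $H$ uses every edge of $H$ and has $p_W=1$.
\end{defn}

None of these conditions depends on the common factor in $\nu$ or $\nu'$.

\section{Main Results}
\label{s:main}

The first result does not need Assumption \ref{a:power}.

\begin{thm}\label{t:pair}
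Let the weights be arbitrary functions of class $\K_\infty$. The signal that Mechanism \ref{m:rot} generates from a contractive pair is uniformly stabilizing. In particular, so is the signal that repeats a contractive closed walk.
\end{thm}

Our main result settles the existence problem for weights of power type.

\begin{thm}\label{t:main}
Let the weights satisfy Assumption \ref{a:power}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A stabilizing signal exists if and only if some barrier-free strong component of $G$ contains an end-contractive strong subgraph.
\item The following are equivalent:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item a uniformly stabilizing signal exists;
\item $G$ has a contractive pair;
\item some strong subgraph is both barrier-free and end-contractive.
\end{itemize}
\item The following are equivalent:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item an eventually periodic stabilizing signal exists;
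\item $G$ has a contractive closed walk;
\item some barrier-free strong subgraph satisfies {\rm(I)}, or satisfies {\rm(II)} and is balanced.
\end{itemize}
\end{enumerate}
Moreover, for every $\eps>0$ there is a continuous family on $\R^N$ that admits $a^\eps$ and has the following property. If the subgraph condition in {\rm(a)}, {\rm(b)} or {\rm(c)} fails, this family is, respectively, ISS under no signal, uniformly ISS under no signal, or ISS under no eventually periodic signal. For {\rm(b)} and {\rm(c)} one may take $\eps=0$ if each weight equals a monomial near $0$ and a monomial near $\infty$.
\end{thm}

End-contractivity deals with very small and very large values of the Lyapunov-like functions, and it involves only the leading terms of the weights. Barrier-freeness deals with the intermediate values. It says that each level can be lowered by some walk, which may depend on the level (Lemma \ref{l:barrier}). The theorem asserts that these walks can be merged into one signal that serves all levels at once.

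\begin{rem}
By Example \ref{ex:linear}, Theorem \ref{t:pair} contains \cite[Theorem 1]{KC16}. For linear weights $p_e=P_e=1$ and $c_e=C_e$. Then (I) says that $H$ contains a cycle with negative sum of the $c_e$, and such a cycle excludes barriers. So (a), (b) and (c) all reduce to the hypothesis of \cite{KC16}.
\end{rem}

\begin{rem}
If $p_e\ge1$ for all $e$, or $P_e\le1$ for all $e$, then no subgraph is resonant. In these cases a uniformly stabilizing signal exists only if a periodic one does.
\end{rem}

\begin{rem}
The necessity in Theorem \ref{t:main} is a statement about the weights. A particular family whose weights fail the test may still be stabilizable, and other functions $V_i$ may reveal this.
\end{rem}

\subsection{Algorithmic verification of the graph conditions}
There may be exponentially many strong subgraphs, but for (a) and (b) at most $N$ of them matter. For a strong subgraph $H$, let $H'$ be formed by the edges that are used by some circulation $z$ on $H$ with $L^H_0(z)\le0$ and $L^H_\infty(z)\le0$. Start with the list of strong components of $G$. While some member $H$ has $H'\ne H$, replace it by the strong components of $H'$, if there are any. Each replacement removes an edge, so the procedure stops. We call the remaining subgraphs the \emph{cores}. They are vertex-disjoint.

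\begin{prop}\label{p:core}
Under Assumption \ref{a:power}, every end-contractive strong subgraph lies in a core, and that core is end-contractive. Hence in Theorem \ref{t:main}{\rm(a)} and {\rm(b)} the end-contractive subgraph may be taken to be a core.
\end{prop}

Computing $H'$ takes one linear program per edge. Conditions (I) and (II) are also tested by linear programs, since the barrier inequalities for \eqref{e:mixed} are jointly linear in $b$ and $\theta$. So $O(|E|^2)$ linear programs with real coefficients find all end-contractive cores. What remains is one barrier test per core or strong component. Each is a nonlinear feasibility problem in at most $N$ variables.

\section{Numerical Examples}
\label{s:ex}

In all three examples $\P=\{1,2\}$, $E=\P\times\P$, and the subsystems are scalar:
\[
f_i(x,v)=\operatorname{sign}(x)\,a_i(|x|)+v.
\]
We take $V_i(x)=|x|$ and $a_{ij}=a_i$, and list walks by their vertices. Each $a_i$ below has a positive fixed point, so no subsystem is ISS.

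\begin{ex}[A periodic signal]
Let $a_1(r)=\max\{r/8,\,2r-15\}$ and $a_2(r)=\min\{2r,\,(r+3)/2\}$. Since $a_2(a_2(r))\le\min\{4r,(r+9)/4\}$, the walk $W=1,2,2,1$ has $a_W(r)\le r/2$. It is contractive, and the signal $1,2,2,1,2,2,\ldots$ gives uniform ISS. The cycle $1,2,1$ has weight $r-6$ for large $r$, which leaves no margin. So no cycle is contractive, and, unlike for linear weights, a search over cycles is not enough.
\end{ex}

\begin{ex}[Uniform ISS, but no periodic signal]\label{ex:sturm}
Let $a_1(r)=r^2/2$ and $a_2(r)=r^{1/3}/2$. The walks $W_+=1,1$ and $W_-=1,2,1$ have weights $r^2/2$ and $2^{-4/3}r^{2/3}$. They form a contractive pair for $h_s(r)=r^{\exp s}$, $s_+=\ln2$ and $s_-=\ln(2/3)$. Mechanism \ref{m:rot} gives the signal
\[
1,2,1,1,2,1,1,2,1,2,1,\ldots,
\]
under which the system is uniformly ISS. On the other hand, the weight of a closed walk is a monomial whose exponent $2^k3^{-l}$ differs from $1$, so it has a positive fixed point. Under every eventually periodic signal, some solution with $v\equiv0$ therefore fails to converge to zero.
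\end{ex}

\begin{ex}[ISS, but never uniform ISS]
Let $a_1(r)=r/2+r^2/(1+r^2)$ and $a_2(r)=r^2/2$. The loop at $1$ satisfies (I), because $a_1(r)/r\to1/2$ at both ends. A barrier on $G$ would need $r_1=1$ from the loop at $1$, $r_2\ge2$ from the loop at $2$, and $1=a_1(r_1)\ge r_2$. So $G$ is barrier-free, and by Theorem \ref{t:main}(a) the system is ISS under some signal.

No signal makes it uniformly ISS. If subsystem $1$ is active on arbitrarily long intervals, its equilibrium $x=1$ prevents uniform convergence. Otherwise subsystem $2$ recurs with bounded gaps, and large initial states diverge because $a_1(r)\ge r/2$.
\end{ex}

\section{Conclusion}
\label{s:concl}

For weights of power type, and up to an arbitrarily small margin, we have determined when Lyapunov-like inequalities on a digraph guarantee that some switching signal gives ISS. Repeating one closed walk exhausts the possibilities for linear weights, but not for nonlinear ones. For weights of power type, two closed walks suffice whenever a uniformly stabilizing signal exists. We have not characterized existence for general $\K_\infty$ weights, for which Theorem \ref{t:pair} gives a sufficient condition only, and we have not bounded the lengths of the walks that are needed.

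\section{Proofs}
\label{s:proofs}

\subsection{Reduction to the weights, and proof of Theorem \ref{t:pair}}
Let $\omega=e_0e_1\cdots$ be the walk of a signal $\sigma$, and write $\omega[\tau,t]=e_\tau\cdots e_{t-1}$. For a given $\eps\ge0$ consider three conditions.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $\bar a(r):=\sup_{\tau\le t}a^\eps_{\omega[\tau,t]}(r)$ is finite for all $r$, and $\bar a(r)\to0$ as $r\to0$.
\item $a^\eps_{\omega[0,t]}(r)\to0$ as $t\to\infty$, for all $r$.
\item $\sup_\tau a^\eps_{\omega[\tau,\tau+t]}(r)\to0$ as $t\to\infty$, for all $r$.
\end{enumerate}

\begin{lem}\label{l:red}
{\rm(i)} If {\rm(S1)} and {\rm(S2)} hold for some $\eps>0$, then $\sigma$ is stabilizing. If {\rm(S1)} and {\rm(S3)} hold for some $\eps>0$, then $\sigma$ is uniformly stabilizing.

{\rm(ii)} For each $\eps\ge0$ there is a continuous family on $\R^N$, independent of $\sigma$ and admitting $a^\eps$, for which ISS under $\sigma$ implies {\rm(S1)} and {\rm(S2)}, and uniform ISS also implies {\rm(S3)}.
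\end{lem}

\begin{proof}
(i) Let $\eps'>0$ satisfy $(1+\eps')^2=1+\eps$, and take a family that admits $a^{\eps'}$. Put $r(t)=V_{\sigma(t)}(x(t))$ and $w=(1+1/\eps')\gamma(\norm v_\infty)$. Then \eqref{e:lyap} gives $r(t+1)\le\max\{a^\eps_{e_t}(r(t)),w\}$. By induction,
\[
r(t)\le\max\{a^\eps_{\omega[\tau,t]}(r(\tau)),\ \bar a(w)\},\qquad t\ge\tau.
\]
Let $b(r,t)=\sup_{t'\ge t}a^\eps_{\omega[\tau,\tau+t']}(r)$, where $\tau=0$ under (S2), and the supremum is also taken over $\tau$ under (S3). This function is nondecreasing in $r$, decreases to $0$ in $t$, and is at most $\bar a(r)$. It is therefore bounded by $\int_1^2b(\varsigma r,t)\,d\varsigma+r/(1+t)$, which is of class $\KL$ after linear interpolation in $t$. In the same way $\bar a$ is bounded by a function of class $\K$. Now \eqref{e:sandwich} gives the required estimate.

(ii) Let $\rho\in\K_\infty$ be the minimum of the identity and of all functions $a^\eps_{ij}\circ(a^\eps_{ik})^{-1}$ with $(i,j),(i,k)\in E$. For $\xi\in\R^N$ and $\eta\in\R$ define
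\[
V_j(\xi)=\max\{|\xi_j|,\rho(\norm\xi_\infty)\},\qquad
f_i(\xi,\eta)_j=\begin{cases}\max\{a^\eps_{ij}(V_i(\xi)),|\eta|\},&(i,j)\in E,\\0,&(i,j)\notin E.\end{cases}
\]
We have $\rho(\norm\xi_\infty)\le V_j(\xi)\le\norm\xi$. For $(i,j)\in E$, the choice of $\rho$ gives $\rho(f_i(\xi,\eta)_k)\le f_i(\xi,\eta)_j$ for all $k$. Hence
\[
V_j(f_i(\xi,\eta))=\max\{a^\eps_{ij}(V_i(\xi)),|\eta|\},
\]
and the family admits $a^\eps$. It follows that $V_{\sigma(t)}(x(t))=a^\eps_{\omega[\tau,t]}(r)$ for $t\ge\tau$ along each of two solutions. The first has $x(\tau)=(r,\ldots,r)$ and $v\equiv0$. The second, for $\tau\ge1$, has $x(0)=0$, $v(\tau-1)=r$, and zero input at all other times. The ISS estimate for the second solution, and for the first with $\tau=0$, gives (S1) and (S2). The uniform estimate for the first gives (S3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pair}]
We measure the level in a coordinate that moves with the flow, much as in nonlinear dwell time arguments \cite{DM13}. Let $\Theta(r)$ be the maximum of
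\[
h_{-u-s_\pm}\circ a^\eps_{W_\pm}\circ h_u(r)
\]
over $u\in[s_-,s_+]$ and both signs. By compactness, $\Theta$ is continuous and nondecreasing, and $\Theta(r)<r$ for $r>0$. So $\Theta^n(r)$ decreases to $0$.

The weight of the blocks numbered $k+1,\ldots,k+n$ is at most $h_{u_{k+n}}\circ\Theta^n\circ h_{-u_k}$. Let $l$ be the larger of the lengths of $W_\pm$. A subwalk of length $t$ consists of $n\ge t/l-2$ whole blocks between two possibly empty fragments of blocks. There are finitely many fragments and the $u_k$ are bounded. Hence the weight of the subwalk is at most $\psi\circ\Theta^n\circ\psi$ for one continuous nondecreasing function $\psi$ with $\psi(0)=0$. This gives (S1) and (S3), and Lemma \ref{l:red}(i) applies.
\end{proof}

\subsection{Two lemmas on strong subgraphs}
Assumption \ref{a:power} is in force from now on. We use two standard facts. Every circulation is a nonnegative combination of the edge counts of cycles. By Euler's theorem, every positive integer circulation on a strong subgraph is the edge count of a closed walk at any given vertex. We drop the superscript of $L_0,L_\infty$ when $H$ is clear.

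\begin{lem}\label{l:barrier}
Suppose that increasing homeomorphisms $\psi_e$ of $\R$ have no barrier on a strong subgraph $H$. For every vertex $o$ of $H$ and all $y,y'\in\R$, there is a closed walk $W$ at $o$ in $H$ whose composed map satisfies $\psi_W(y)<y'$.
\end{lem}

\begin{proof}
Let $b_i$ be the infimum of $\psi_W(y)$ over nonempty walks $W$ from $o$ to $i$ in $H$. If all $b_i$ were finite, continuity would give $b_j\le\psi_{ij}(b_i)$ on every edge, so $b$ would be a barrier. Hence some $b_i=-\infty$. Appending a fixed walk from $i$ to $o$ shows that $b_o=-\infty$.
\end{proof}

\begin{lem}\label{l:dich}
Let $\bar z$ be a positive circulation on a strong subgraph $H$ with $L_0(\bar z)\le0$ and $L_\infty(\bar z)\le0$. Suppose that the first inequality is strict if $p$ is trivial on $H$, and that the second is strict if $P$ is trivial on $H$. Then either $H$ satisfies {\rm(I)}, or $H$ is resonant and $L_0(\bar z)=L_\infty(\bar z)=0$.
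\end{lem}

\begin{proof}
Suppose that (I) fails. The image of the circulations under $(L_0,L_\infty)$ is a convex cone that misses the open negative quadrant. By separation, some combination $L=\lambda_0L_0+\lambda_\infty L_\infty$, with $\lambda_0,\lambda_\infty\ge0$ not both zero, is nonnegative on circulations. Thus $L(\bar z)=0$. For each circulation $z$, also $\bar z-tz$ is a circulation for small $t>0$. So $L$ vanishes on all circulations.

Neither $L_0$ nor $L_\infty$ vanishes on all circulations, by nontriviality or by the assumed strictness. Hence $\lambda_0,\lambda_\infty>0$ and $L_0(\bar z)=L_\infty(\bar z)=0$. So both $p$ and $P$ are nontrivial, and $P/p^\kappa$ is trivial for $\kappa=\lambda_0/\lambda_\infty$. Some cycle has $\ln p_W\ne0$. Subtract a small multiple of it from $\bar z$ and decompose the remainder into cycles. One of these has the opposite sign.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}: necessity}
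Fix $\eps>0$ and put $\delta=\ln(1+\eps)$. Suppose that the family of Lemma \ref{l:red}(ii) is ISS under $\sigma$, so that (S1) and (S2) hold for its walk $\omega$. We derive the subgraph condition in (a). We also derive the one in (b) if (S3) holds, and the one in (c) if $\omega$ is eventually periodic.

\medskip\noindent\emph{Step 1: the subgraph.}
The edges that occur infinitely often in $\omega$ lie in one strong component $K$. The limit points of the shifts of $\omega$ form a nonempty compact shift-invariant subset of $E^{\N_0}$. Choose a minimal nonempty compact invariant subset $X$ of it, and let $H$ be formed by the edges that occur in elements of $X$. By minimality, each of these edges occurs with bounded gaps in each element of $X$. So $H$ is a strong subgraph of $K$. Fix one element of $X$, and let $\bar z$ be a limit point of the edge frequencies of its prefixes. Then $\bar z$ is a positive circulation on $H$ with $\sum\bar z_e=1$.

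A \emph{trajectory} will mean a sequence $y_{t+1}=\varphi_{e_t}(y_t)+\delta$ along an element $e_0e_1\cdots$ of $X$. We write $e_t=(i_t,i_{t+1})$. Every finite piece of an element of $X$ occurs in $\omega$, so (S1) gives:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Every trajectory is bounded above.
\item For each $R$, every trajectory with sufficiently negative $y_0$ stays below $-R$.
\end{enumerate}
Since the weights are bijections, (S2) also holds for every tail of $\omega$. If $\omega$ is eventually periodic, the elements of $X$ are such tails. So in that case, and also under (S3), we have:
\begin{enumerate}[label=(T\arabic*),leftmargin=*,start=3]
\item Every trajectory tends to $-\infty$.
\end{enumerate}
If $b$ is a barrier for the maps $\varphi_e$, the inequality $y_t\ge b_{i_t}$ propagates along every walk in the subgraph concerned. Hence $K$ is barrier-free by (S2), and $H$ is barrier-free whenever (T3) holds.

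We shall use the following version of the lemma of Peres \cite{Peres}:
\begin{equation}\label{e:peres}
\text{if }\sum\bar z_eq_e\ge0,\text{ then some element of $X$ has }\sum_{k<t}q_{e_k}\ge0\text{ for all }t.
\end{equation}
Indeed, otherwise each element of $X$ has a prefix with negative sum, and by compactness finitely many such prefixes suffice. Cutting the fixed element of $X$ into these pieces gives $\sum\bar z_eq_e<0$.

\medskip\noindent\emph{Step 2: the exponents.}
Suppose that $\sum\bar z_e\ln P_e=2\zeta>0$. By \eqref{e:peres}, some element of $X$ has $\prod_{k<t}P_{e_k}\ge\exp(2\zeta t)$ for all $t$. For large $R$ we have $\varphi_e(y)\ge\exp(-\zeta)P_ey$ on $y\ge R$. By induction, the trajectory from $y_0=R$ satisfies $y_t\ge\exp(\zeta t)R$, contrary to (T1).

Suppose that $\sum\bar z_e\ln p_e=-2\zeta<0$. Some element of $X$ has $\prod_{k<t}p_{e_k}\le\exp(-2\zeta t)$ for all $t$. For large $R$ we have $\varphi_e(y)\ge\exp(\zeta)p_ey$ on $y\le-R$. A trajectory as in (T2) then satisfies $-R\ge y_t\ge\exp(-\zeta t)y_0$ for all $t$, which is impossible. Hence
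\[
\sum\bar z_e\ln P_e\le0\le\sum\bar z_e\ln p_e.
\]

\medskip\noindent\emph{Step 3: trivial exponents.}
Fix $R>0$ so large that, for all $e$,
\begin{equation}\label{e:lower}
\varphi_e(y)+\delta\ge\begin{cases}P_ey+C_e+\delta/2,&y\ge R,\\ p_ey+c_e+\delta/2,&y\le-R.\end{cases}
\end{equation}
Suppose that $P_{ij}=\nu_j/\nu_i$ on $H$ and $L_\infty(\bar z)\ge0$. Apply \eqref{e:peres} to $q_{ij}=C_{ij}/\nu_j$. Along the resulting element, as long as $y_0,\ldots,y_{t-1}\ge R$,
\[
\frac{y_t}{\nu_{i_t}}\ge\frac{y_0}{\nu_{i_0}}+\frac{t\delta}{2\max_i\nu_i}.
\]
For large $y_0$ this inequality keeps $y_t\ge R$ for all $t$, and it contradicts (T1). If $p$ is trivial and $L_0(\bar z)\ge0$, the same inequality with $\nu'$ holds for a trajectory that stays below $-R$, which is again impossible.

So Lemma \ref{l:dich} applies. If $H$ satisfies (I), we are done. Otherwise $H$ is resonant and $\sum\bar z_e\ln p_e=\sum\bar z_e\ln P_e=0$. If $\omega$ is eventually periodic, $\bar z$ is proportional to the edge count of its period, so $H$ is balanced. It remains to exclude the barriers listed in (II).

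\medskip\noindent\emph{Step 4: the resonant case.}
Let $b$ be a barrier for the maps $p_ey+c_e$. By \eqref{e:peres}, choose an element of $X$ with $\pi_t:=\prod_{k<t}p_{e_k}\le1$ for all $t$. By (T2), choose a trajectory along it with $y_t\le-R$ and $w_t:=y_t-b_{i_t}<0$ for all $t$. Then \eqref{e:lower} gives $w_{t+1}\ge p_{e_t}w_t+\delta/2$. Therefore
\[
0>w_t\ge w_t/\pi_t\ge w_0+t\delta/2\qquad\text{for all }t,
\]
a contradiction.

Let $b$ be a barrier for the maps $P_ey+C_e$. Choose an element with $\pi_t:=\prod_{k<t}P_{e_k}\ge1$ for all $t$, and put $w_t=y_t-b_{i_t}$. While $y_t\ge R$ we have $w_{t+1}\ge P_{e_t}w_t+\delta/2$, and so
\begin{equation}\label{e:grow}
w_t\ge\pi_t\Bigl(w_0+\frac\delta2\sum_{k=1}^t\frac1{\pi_k}\Bigr).
\end{equation}
For large $y_0$ the right-hand side is at least $w_0>0$, which keeps $y_t\ge R$ for all $t$. The right-hand side is also unbounded, because either $\pi_t$ is unbounded or the sum diverges. This contradicts (T1).

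Finally, let $\kappa=1$ and let $b$ be a barrier for \eqref{e:mixed}. Choose an element with $\pi_t:=\prod_{k<t}p_{e_k}\ge1$ for all $t$. Along it, first fix a trajectory $y'$ that stays below $-R$, and then take a trajectory $y$ with $y_0$ large. Put
\[
w_t=\theta y_t/\nu_{i_t}+(1-\theta)y'_t-b_{i_t}.
\]
While $y_t\ge R$, we get $w_{t+1}\ge p_{e_t}w_t+(1-\theta)\delta/2$ from \eqref{e:lower}. So \eqref{e:grow} holds with $(1-\theta)\delta$ in place of $\delta$. Since $y'_t<0$, we have $\theta y_t/\nu_{i_t}\ge w_t+b_{i_t}$. As before, $y_t$ stays above $R$ and is unbounded, contrary to (T1). Hence $H$ satisfies (II).

\medskip\noindent\emph{The case $\eps=0$.}
Suppose that the weights are monomials near both ends, and that (S3) holds or $\omega$ is eventually periodic. Then \eqref{e:lower} holds with $\delta=0$, and (T3) is available. Steps 1 and 2 did not use $\delta>0$. With $\delta=0$, each case excluded in Steps 3 and 4 still produces a trajectory that is bounded below, which contradicts (T3). So the subgraph conditions in (b) and (c) follow as before. \qed

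\subsection{Proof of Theorem \ref{t:main}: sufficiency}
Let $H$ be end-contractive and fix a vertex $o$ of $H$. Closed walks in this subsection are based at $o$, and they lie in $H$ unless stated otherwise. Put $S_W=\ln p_W$ and
\[
g_s(y)=\begin{cases}\exp(s)\,y,&y\le0,\\ \exp(\kappa s)\,y,&y\ge0,\end{cases}
\]
with $\kappa=1$ by convention in case (I). Then $g_{s+s'}=g_s\circ g_{s'}$, and $h_s=\exp\circ\, g_s\circ\ln$ defines a flow. In case (II), \eqref{e:asym} shows that for a closed walk $W$ the difference $\varphi_W-g_{S_W}$ tends to $c_W$ at $-\infty$ and to $C_W$ at $+\infty$. In particular it is bounded.

Let $\varphi^\delta_W$ be the composition of the maps $\varphi_e+\delta$ along $W$. It represents $a_W^\eps$ for $\delta=\ln(1+\eps)$. Each $\varphi_e$ is uniformly continuous by \eqref{e:asym}, so for each fixed $W$,
\begin{equation}\label{e:unif}
\varphi^\delta_W\to\varphi_W\quad\text{uniformly on $\R$ as }\delta\to0.
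\end{equation}
Thus $W$ is contractive if $\sup_y(\varphi_W(y)-y)<0$. Likewise $W_\pm$ form a contractive pair if $S_{W_-}\le0\le S_{W_+}$ and $\sup(\varphi_{W_\pm}-g_{S_{W_\pm}})<0$.

The next lemma shows that in the resonant case we can lower levels while keeping the exponent close to $1$.

\begin{lem}\label{l:words}
Let $H$ satisfy {\rm(II)}. Let $\eta>0$, or let $\eta=0$ and $H$ be balanced.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $M$ there is a closed walk $Z$ with $|S_Z|\le\eta$ and $c_Z,C_Z\le-M$.
\item If $H$ is barrier-free, then for each $R$ there is a closed walk $Q$ with $|S_Q|\le\eta$ and $\varphi_Q(R)\le-R$.
\end{enumerate}
\end{lem}

\begin{proof}
By going around suitable cycles many times, we obtain closed walks $A,B$ with $S_A>0>S_B$. For each $\eta'>0$, Dirichlet's approximation theorem gives two facts.
\begin{itemize}[label=$\circ$,leftmargin=*]
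\item There are pairs $k,k'\in\N$, both arbitrarily large, with $|kS_A+k'S_B|\le\eta'$.
\item For each closed walk $W$ there is a closed walk $W^*$ with $|S_W+S_{W^*}|\le\eta'$. Take $W^*=W$ if $S_W=0$, and otherwise a suitable $W^{j-1}A^{j'}$ or $W^{j-1}B^{j'}$.
\end{itemize}
If $H$ is balanced, both facts can be arranged with $\eta'=0$. Subtract the edge count of $W$ from a large multiple of that of a closed walk that uses all edges and has exponent $1$. The result is a positive integer circulation, which gives $W^*$. Then choose $B=A^*$ and $k=k'$.

In either case, for pairs $k,k'$ as above, put
\[
\widehat W=W^*B^{k'}WA^k,\qquad\text{so that}\quad|S_{\widehat W}|\le2\eta'.
\]

We first prove (ii), with $\eta'=\eta/2$. Since $P_B<1<p_A$, we may enlarge $R$ so that $\varphi_B(y)<y$ for $y\ge R$ and $\varphi_A(y)\le y$ for $y\le-R$. Lemma \ref{l:barrier} gives $W$ with $\varphi_W(R)\le-R$. Every orbit of $\varphi_B$ eventually stays in $(-\infty,R]$, so $\varphi_{W^*B^{k'}}(R)\le R$ for large $k'$. Then $Q=\widehat W$ has $\varphi_Q(R)\le\varphi_{A^k}(-R)\le-R$.

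For (i), let a closed walk $W$ act on $\R^2$ by
\[
\Phi_W(y)=D_Wy+(c_W,C_W),\qquad D_W=\operatorname{diag}(p_W,P_W).
\]
Let $y_A,y_B\in\R^2$ be the fixed points of $\Phi_A,\Phi_B$, and put
\[
\Delta_W=(\Delta^0_W,\Delta^\infty_W)=\Phi_W(y_B)-y_A.
\]
We claim that for all $\lambda_0,\lambda_\infty\ge0$, not both zero, some $W$ has
\begin{equation}\label{e:dir}
\lambda_0\Delta^0_W+\lambda_\infty\Delta^\infty_W<0.
\end{equation}
If one coefficient is zero, this is Lemma \ref{l:barrier} for the affine maps of the other end. Suppose that both are positive. If $\kappa\ne1$, the entries of $D_A$ are distinct. Choose $W$ for which $\Delta_W$ is negative in the coordinate with the larger entry. Since $\Delta_{WA^n}=D_A^n\Delta_W$, the walk $WA^n$ satisfies \eqref{e:dir} for large $n$. If $\kappa=1$, choose $\theta\in(0,1)$ such that $\lambda:=(1-\theta,\theta/\nu_o)$ is proportional to $(\lambda_0,\lambda_\infty)$. The composition $\psi_W$ of the maps \eqref{e:mixed} along a closed walk satisfies $\psi_W(\lambda\cdot y)=\lambda\cdot\Phi_W(y)$. Lemma \ref{l:barrier} gives $W$ with $\psi_W(\lambda\cdot y_B)<\lambda\cdot y_A$, which is \eqref{e:dir}.

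By the claim and separation, the convex hull of the vectors $\Delta_W$ meets the open negative quadrant. Taking rational coefficients, we find closed walks $W_1,\ldots,W_l$, with repetitions allowed, such that both coordinates of $\sum_j\Delta_{W_j}$ are negative. Fix $\eta'\le\eta/(2l)$, positive unless $\eta=0$, with the following property: both coordinates of
\begin{equation}\label{e:sum}
\sum_j\operatorname{diag}(\exp(s_j),\exp(\kappa s_j))\,\Delta_{W_j}
\end{equation}
lie below a fixed negative number whenever all $|s_j|\le2l\eta'$. Now fix the walks $W_j^*$ and let $k,k'\to\infty$. For $W=W_j$ we compute
\[
\Phi_{\widehat W}(0)=y_A+D_A^k\Delta_W+D_A^kD_WD_B^{k'}\bigl(\Phi_{W^*}(0)-y_B\bigr)=D_A^k\Delta_W+O(1),
\]
because $D_A^kD_B^{k'}$ is bounded. The walk $Z=\widehat W_1\cdots\widehat W_l$ has $|S_Z|\le\eta$. Moreover, $(c_Z,C_Z)=\Phi_Z(0)$ equals $D_A^k$ applied to a vector of the form \eqref{e:sum}, plus $O(1)$. Both coordinates therefore tend to $-\infty$.
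\end{proof}

We next build an infinite walk that lowers all levels outside a compact interval.

\begin{lem}\label{l:ends}
There are closed walks $Z_1,Z_2,\ldots$, taking at most two values, a bounded sequence $(u_n)$ with $u_0=0$, and $R,\zeta,\delta_0>0$ such that
\begin{equation}\label{e:block}
g_{-u_n}\circ\varphi^\delta_{Z_n}\circ g_{u_{n-1}}(y)\le y-\zeta\qquad(|y|\ge R,\ 0\le\delta\le\delta_0,\ n\in\N).
\end{equation}
In case {\rm(I)}, $u_n=0$ and all $Z_n$ equal one walk $U$ on whose edge count $L_0$ and $L_\infty$ are negative. In case {\rm(II)}, $u_n=S_{Z_1\cdots Z_n}$, and $u_n=0$ if $H$ is balanced.
\end{lem}

\begin{proof}
Suppose that $L_0$ and $L_\infty$ are negative on the edge count of a closed walk $W$. Then $P_W<1$, or else $P_W=1$ and $C_W<0$, because for trivial $P$ the value of $L_\infty$ is $C_W/\nu_o$. Similarly $p_W>1$, or else $p_W=1$ and $c_W<0$. Hence
\begin{equation}\label{e:endneg}
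\limsup_{|y|\to\infty}\,(\varphi_W(y)-y)<0.
\end{equation}
In case (I), perturb the circulation to make it positive and rational, and scale it to be integral. It is then the edge count of a closed walk $U$. Now \eqref{e:endneg} and \eqref{e:unif} give \eqref{e:block}.

In the balanced case of (II), repeat the walk $Z$ of Lemma \ref{l:words}(i) with $\eta=0$ and $M=1$.

In the remaining case take closed walks with $S_A>0>S_B$. Apply Lemma \ref{l:words}(i) with $0<\eta<\min\{S_A,-S_B\}$ and $M$ large. Then $Z_+=AZ$ and $Z_-=BZ$ have $S_{Z_+}>0>S_{Z_-}$ and $c_{Z_\pm},C_{Z_\pm}<0$. By \eqref{e:unif} there are $\zeta',R',\delta_0>0$ with
\[
\varphi^\delta_{Z_\pm}(y)\le g_{S_{Z_\pm}}(y)-\zeta'\qquad(|y|\ge R',\ 0\le\delta\le\delta_0).
\]
Order $Z_+$ and $Z_-$ by Mechanism \ref{m:rot} with $s_\pm=S_{Z_\pm}$. The slopes of all maps $g_{\pm u_n}$ lie in some interval $[1/\Lambda,\Lambda]$. So \eqref{e:block} holds with $R=\Lambda R'$ and $\zeta=\zeta'/\Lambda$.
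\end{proof}

Write $Y_n=Z_1\cdots Z_n$ and $\ell=\sup_n|u_n|$. Fix $\Lambda\ge1$ such that the slopes of $g_s$ lie in $[1/\Lambda,\Lambda]$ for $|s|\le\ell+1$. The map in \eqref{e:block} is increasing, so it sends $(-\infty,R]$ into itself. By induction,
\begin{equation}\label{e:trap}
g_{-u_n}\circ\varphi^\delta_{Y_n}(y)\le\begin{cases}\max\{R,\,y-n\zeta\}&\text{for all }y,\\ y-n\zeta&\text{for }y\le-R.\end{cases}
\end{equation}
The same bounds hold for $g_{-u_{k+n}}\circ\varphi^\delta_{Z_{k+1}\cdots Z_{k+n}}\circ g_{u_k}$. We now treat the intermediate levels.

\medskip\noindent\emph{Parts (b) and (c) when $H$ is barrier-free and satisfies {\rm(I)}.}
Lemma \ref{l:barrier} gives a closed walk $Q$ with $\varphi_Q(R)\le-R-1$. For large $n_0$, both $L_0$ and $L_\infty$ are negative on the edge count of $W_0=U^{n_0}Q$. By \eqref{e:endneg} there are $R'\ge R$ and $\zeta'>0$ with $\varphi_{W_0}(y)\le y-\zeta'$ for $|y|\ge R'$. Let $W=U^nQ=U^{n-n_0}W_0$ with $n$ large, and apply \eqref{e:trap} on three ranges.
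\begin{itemize}[label=$\circ$,leftmargin=*]
\item If $|y|\ge R'$, then $\varphi_{U^{n-n_0}}(y)\le y$, so $\varphi_W(y)\le\varphi_{W_0}(y)\le y-\zeta'$.
\item If $-R\le y\le R'$, then $\varphi_{U^n}(y)\le R$, so $\varphi_W(y)\le-R-1\le y-1$.
\item If $-R'\le y\le-R$, then $\varphi_W(y)\le\varphi_Q(-R-n\zeta)\le-R'-1\le y-1$.
\end{itemize}
Hence $W$ is contractive.

\medskip\noindent\emph{Parts (b) and (c) when $H$ is barrier-free and satisfies {\rm(II)}.}
Let $M>0$. By Lemma \ref{l:words}(ii), choose $Q$ with $\varphi_Q(\Lambda R)\le-\Lambda R-M$ and $|S_Q|\le1$. If $H$ is balanced, choose it with $S_Q=0$. Put $M'=\sup(\varphi_Q-g_{S_Q})$ and $T=Y_nQ$, where $n\zeta/\Lambda\ge M+M'$. Then $|S_T|\le\ell+1$, and we claim that
\begin{equation}\label{e:T}
\varphi_T(y)\le g_{S_T}(y)-M\qquad\text{for all }y.
\end{equation}
By \eqref{e:trap} there are two possibilities. If $\varphi_{Y_n}(y)\le g_{u_n}(y-n\zeta)$, then
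\[
\varphi_T(y)\le g_{S_T}(y-n\zeta)+M'\le g_{S_T}(y)-M.
\]
Otherwise $y>-R$ and $\varphi_{Y_n}(y)\le g_{u_n}(R)\le\Lambda R$. Then $\varphi_T(y)\le-\Lambda R-M\le g_{S_T}(y)-M$. This proves \eqref{e:T}.

If $H$ is balanced, then $S_T=0$ and $T$ is contractive. In general, before choosing $M$, fix closed walks $A_\pm$ with $\pm S_{A_\pm}>\ell+1$, and let $M''\ge0$ bound both differences $\varphi_{A_\pm}-g_{S_{A_\pm}}$ from above. The walks $W_\pm=A_\pm T$ have $S_{W_+}>0>S_{W_-}$, and \eqref{e:T} gives
\[
\varphi_{W_\pm}\le g_{S_{W_\pm}}+\Lambda M''-M.
\]
For $M>\Lambda M''$ they form a contractive pair. Together with Theorem \ref{t:pair} and the necessity proof, this establishes (b) and (c).

\medskip\noindent\emph{Part (a).}
Now only the strong component $K\supset H$ is assumed to be barrier-free. We insert a walk of $K$ at increasingly distant times. Put $R_1=\Lambda R$. By Lemma \ref{l:barrier} and \eqref{e:unif}, there are a closed walk $Q$ at $o$ in $K$ and $\delta\in(0,\delta_0]$ with $\varphi^\delta_Q(R_1)\le-R_1$. Let $F_n=\varphi^\delta_{Y_nQ}$. By \eqref{e:trap}, for each $y$ we have $F_n(y)\le-R_1$ for all large $n$, and $F_n(-R_1)\to-\infty$.

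Let $\Gamma(y)$ be the supremum of $\varphi^\delta_W(y)$ over all subwalks $W$ of all the walks $Y_nQ$, including the empty subwalk. Such a subwalk consists of whole blocks $Z_k$ between two pieces from a finite list. By the bounds \eqref{e:trap} for consecutive blocks, $\Gamma$ is finite and tends to $-\infty$ at $-\infty$. It is also nondecreasing, and $\Gamma(y)\ge y$. For each $k\in\N$ choose $n_k$ with
\[
F_{n_k}(\Gamma^k(k))\le-R_1,\qquad F_{n_k}(-R_1)\le-R_1-k.
\]
Let $\omega=(Y_{n_1}Q)(Y_{n_2}Q)\cdots$, and call the $k$-th bracket \emph{stage} $k$. We consider orbits of the maps $\varphi_e+\delta$ along $\omega$. The second inequality gives:
\begin{itemize}[leftmargin=2em]
\item[$(*)$] An orbit that is at most $-R_1$ at the start of stage $k$ is at most $-R_1-j$ at the end of each stage $j\ge k$.
\end{itemize}
Let an orbit start from $y$ at any time during some stage $j$. For $k\in\N$ put $k'=\max\{k,j+1\}$. Since $k'-j\le k$, the orbit is at most $\Gamma^k(y)$ up to the start of stage $k'$, and at most $\Gamma^{k+1}(y)$ up to its end.

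First take $k\ge y$. Then $\Gamma^k(y)\le\Gamma^{k'}(k')$, so the orbit ends stage $k'$ at or below $-R_1$. By $(*)$ it tends to $-\infty$, and it never exceeds $\max\{\Gamma^{k+1}(y),\Gamma(-R_1)\}$. This bound does not depend on the starting time.

Next let $k$ be arbitrary, and let $y$ be so negative that $\Gamma^{k+1}(y)\le-R_1-k$. By $(*)$, the orbit never exceeds $\Gamma(-R_1-k)$, and this bound tends to $-\infty$ as $k\to\infty$.

These two estimates give (S1) and (S2) with $\eps=\exp(\delta)-1$. By Lemma \ref{l:red}(i), the signal of $\omega$ is stabilizing. The proof of Theorem \ref{t:main} is complete. \qed

\subsection{Proof of Proposition \ref{p:core}}
Let $J$ be an end-contractive strong subgraph. It carries a positive circulation $z$ on which $L^J_0$ and $L^J_\infty$ are both negative in case (I), and both zero in case (II). In the second case, start from any positive circulation and add a multiple of a cycle of the appropriate sign.

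Let $H\supset J$ be a strong subgraph. Then $L^H_\infty(z)$ is a positive multiple of $L^J_\infty(z)$, unless $P$ is trivial on $J$ but not on $H$, in which case $L^H_\infty(z)=0$. The same holds for $L_0$ and $p$. Hence $J\subset H'$, and by induction $J$ lies in a core, which we now call $H$.

Since $H'=H$, a sum of circulations, one for each edge, gives a positive circulation $z'$ on $H$ with $L_0^H(z')\le0$ and $L^H_\infty(z')\le0$. If $P$ is trivial on $H$, then $J$ satisfies (I) and $L^H_\infty(z)<0$. The same holds for $p$ and $L^H_0$. So Lemma \ref{l:dich} applies to $z+z'$. Either $H$ satisfies (I), or $H$ is resonant and $L^H_0(z)=L^H_\infty(z)=0$.

In the second case, any barrier listed in (II) for $H$ restricts to a barrier on $J$. If $J$ satisfies (II), it is resonant with the same $\kappa$, so there is no such barrier. If $J$ satisfies (I), then $L^H_0(z)=L^H_\infty(z)=0$ forces $p$ and $P$ to be trivial on $J$. The walk $U$ of Lemma \ref{l:ends} for $J$ then has $p_U=P_U=1$ and $c_U,C_U<0$. Each system of affine maps in (II) composes along $U$ to a negative translation, which again excludes a barrier. So $H$ satisfies (II).

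Finally, a strong subgraph that contains a barrier-free one is barrier-free. This gives the last assertion. \qed

\end{document}
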